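\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\pdfoutput=1
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\ALG}{\ensuremath{\operatorname{\textsc{Alg}}}\xspace}
\newcommand{\OPT}{\ensuremath{\operatorname{\textsc{Opt}}}\xspace}
\newcommand{\QUOTA}{\ensuremath{\operatorname{\textsc{Quota}}}\xspace}
\newcommand{\GREEDY}{\ensuremath{\operatorname{\textsc{Greedy}}}\xspace}
\newcommand{\FLOOR}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\CEIL}[1]{\left\lceil#1\right\rceil}
\newcommand{\SIZE}{\operatorname{size}}
\newcommand{\WT}{\operatorname{wt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mavg}{M_{\mathrm{avg}}}

\title{Online Unit Profit Knapsack with Advice: Exact and Tight Bounds}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
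\ccsdesc{Theory of computation~Online algorithms}
\keywords{online algorithms, knapsack, advice complexity, predictions}

\begin{document}

\maketitle

\begin{abstract}
  In Online Unit Profit Knapsack, items with real sizes arrive one by one,
  and as many as possible should be packed into a knapsack of capacity~$1$.
  Boyar, Favrholdt, and Larsen showed that knowing the average size, $a$, of
  the smallest items that fit gives a competitive ratio of exactly
  $\frac{e-1}{e}$, and that optimality requires at least $\log(n/3)$ bits of
  advice. We determine how much advice each guarantee requires, for
  deterministic algorithms that know an upper bound, $n$, on the input length.

  For optimality, the number of advice strings needed is exactly
  $\binom{n-1}{\lfloor (n-1)/2\rfloor}$, which amounts to
  $n-\frac12\log n\pm O(1)$ bits. For a strict competitive ratio
  $\frac12<c<1$, it is exactly $\binom{n-1}{K-1}$, where
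  $K=\min\{\lceil\frac{c}{1-c}\rceil,\lceil\frac n2\rceil\}$. Neither number
  decreases if $a$ is given for free. For every guarantee of the form
  $\ALG\geq c\cdot\OPT-b$, we find the number of bits up to an absolute
  additive constant, both with and without~$a$. In particular, allowing the
  loss of a single item reduces the advice to $2\log n\pm O(1)$ bits. For
  fixed $c$ and $b$, the bounds on the number of bits hold up to a factor of
  $1+o(1)$ when $n$ is unknown. This answers a question of Boyar, Favrholdt,
  Kudahl, and Mikkelsen.
\end{abstract}

\section{Introduction}

An input to the Online Unit Profit Knapsack Problem is a sequence of items,
each with a size in $(0,1]$. Every item must be accepted or rejected for good
before the next one is shown, and the accepted items must have total size at
most~$1$. The profit is the number of accepted items. Offline, one sorts the
items by size and takes the longest prefix that fits.

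Online, no positive competitive ratio is possible without information about
the input. Boyar, Favrholdt, and Larsen~\cite{BFL22} found that one number goes
a long way: given the average size, $a$, of the items in the offline solution,
the best ratio is $\frac{e-1}{e}$. We ask what it costs to improve on this. How
much information, of any kind, does an algorithm need in order to reach a given
fraction of the optimum, to come within a few items of it, or to attain it? And
how much of that information is contained in~$a$?

The simple structure of the offline solution suggests that little is needed,
since the solution is described by one threshold and one counter. The lower
bound in~\cite{BFL22} is indeed logarithmic. We show that optimality requires
almost one bit per item, even if $a$ is known, and that all but a logarithmic
number of these bits serve to gain a single item.

\subsection{Previous Work}

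Boyar, Favrholdt, Kudahl, and Mikkelsen~\cite[Section~4.3.1]{BFKM17} studied
the problem under the name Online Uniform Knapsack. They gave a strictly
$\frac12$-competitive algorithm reading $O(\log n)$ bits, and they left the
exact advice complexity of the problem open. For a survey of advice complexity,
see~\cite{BFKLM17}.

The work closest to ours is~\cite{BFL22}. Its main subject is accurate and
inaccurate predictions of $a$, but its final section counts advice bits. There,
the authors prove that optimality requires $\log(n/3)$ bits. They also describe
an algorithm that is given approximations of the largest size, $s$, in the
offline solution and of the space available for items of about that size. It
has an asymptotic ratio of $1-\eps$ and reads roughly
$4\log\frac1\eps+4\log\log\frac1s$ bits. They give no lower bound on the number
of bits for ratios below~$1$.

B\"ockenhauer et al.~\cite{BKKR14} considered the version where the profit of
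an item equals its size. For that version, optimality requires $n-1$ bits, one
bit gives the ratio $\frac12$, and a better ratio requires
$\FLOOR{\log(n-1)}$ bits. Their lower bounds use profits that differ between
items. For general profits and fixed $\eps$, they obtain the ratio $1-\eps$
with $O(\log n)$ bits, under an assumption on the representation of the
numbers. Other predictions for general profits include the total size of the
items of each density~\cite{IKQP21} and the lowest density in an optimal
solution~\cite{DKLSMH25}.

With several knapsacks, the problem is known as Dual Bin Packing. When the
number of knapsacks is part of the input, a ratio close to $1$ requires a
linear number of bits~\cite{BPS18}. That proof uses a linear number of
knapsacks. It is based on the binary separation technique of Boyar et
al.~\cite{BKLL16}, which we also use in Section~\ref{sec:strictneg}.

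\subsection{Preliminaries}

For a sequence $\sigma$, sort the items by size, breaking ties by arrival time,
and let $S=S(\sigma)$ be the longest prefix that fits in the knapsack. We write
$N=\OPT(\sigma)=|S|$ and $a=\SIZE(S)/N$. Sizes are arbitrary real numbers in
$(0,1]$, and we often identify an item with its size. The \emph{loss} of an
algorithm \ALG is $\OPT(\sigma)-\ALG(\sigma)$. The algorithm \GREEDY accepts
every item that fits. Logarithms written $\log$ have base~$2$.

We consider guarantees of the form
\[
  \ALG(\sigma)\geq c\cdot\OPT(\sigma)-b,\qquad 0<c\leq 1,\quad b\geq 0.
\]
The ratio $c$ is \emph{strict} if $b=0$. Throughout, $\eps=1-c$, and
$\lambda(N)=\eps N+b$ is the loss that the guarantee permits. An algorithm
\emph{serves} $\sigma$ if its loss on $\sigma$ is at most
$\lambda(\OPT(\sigma))$.

Fixing the advice string of a deterministic algorithm gives an online algorithm
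without advice. We therefore view an algorithm with advice as a \emph{team} of
deterministic online algorithms, each with its own knapsack. The advice names a
member, and the profit of the team is that of its best member. Since each
member can simulate all the others, the members may divide roles among
themselves according to the items seen so far.

Let $M(n,c,b)$ be the smallest size of a team in which every sequence of length
at most $n$ is served by some member. Thus, an algorithm that knows $n$ needs
exactly $\CEIL{\log M(n,c,b)}$ bits. Let $\Mavg(n,c,b)$ be the smallest size
that suffices if the team may also depend on the exact value of~$a$. Clearly,
$1\leq\Mavg\leq M$.

Finally, let $K=K(n,c,b)$ be the largest integer $k$ with
$1\leq k\leq\CEIL{n/2}$ and $\lambda(k)<1$, and let $K=1$ if there is no such
integer. We also write $\nu=\frac{n}{1+b}$.

\subsection{Our Results}

For every $n$ and every strict ratio $\frac12<c\leq1$, we prove that
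\[
  M(n,c,0)=\Mavg(n,c,0)=\binom{n-1}{K-1}
\]
(Theorem~\ref{thm:exact}). Here, $K=\CEIL{n/2}$ for $c=1$, and
$K=\min\{\lceil\frac{c}{1-c}\rceil,\CEIL{n/2}\}$ otherwise. Hence, the advice
complexity is a step function of $c$ with steps at
$\frac12,\frac23,\frac34,\ldots$, and in this range, knowing $a$ does not save
even one advice string.

For all $n$, $c$, and $b$, we prove that
\begin{align*}
  M(n,c,b)&=\Theta\left(\binom{n-1}{K-1}
     +\frac{c}{\eps^2}\ln\left(1+(c\eps\nu)^2\right)\right),\\
  \Mavg(n,c,b)&=\Theta\left(\binom{n-1}{K-1}
     +\min\left\{\nu,\frac1\eps\right\}^2\right),
\end{align*}
where the hidden constants are absolute, and the second terms are read as
$\nu^2$ when $\eps=0$ (Theorem~\ref{thm:general}). This determines the number
of bits up to an additive constant. Table~\ref{tab:results} lists some special
cases. Its last row shows that both terms in the upper bound of~\cite{BFL22}
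are needed, though with smaller coefficients, and that knowing $a$ removes
precisely the doubly logarithmic one.

\begin{table}[h]
\caption{Bits that are necessary and sufficient when $n$ is known, up to an
  additive constant. The constant is absolute, except in the third row, where
  it depends on~$c$.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Profit & Range & Without $a$ & With $a$\\
\hline
$\OPT$ & & $n-\frac12\log n$ & the same\\
$\OPT-b$ & $1\leq b\leq n$ & $2\log\frac nb$ & the same\\
$c\cdot\OPT$ & $\frac12<c<1$ & $(\lceil\frac{c}{1-c}\rceil-1)\log n$ & the same\\
$\frac12\OPT$ & & $\log\log n$ & $0$\\
$(1-\eps)\OPT-1$ & $\frac2n\leq\eps\leq\frac12$
  & $2\log\frac1\eps+\log\log(\eps n)$ & $2\log\frac1\eps$\\
\hline
\end{tabular}
\end{table}

For the exact formula, most of the work is in the positive result, where a team
with no members to spare has to follow every set that may still become optimal.
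For the general formula, most of the work is in the negative result. There, the
adversary has to force the algorithm to know a threshold to high precision,
using only $O(\OPT)$ items. It does so by a binary search in which the later
rounds contain more items.

In Section~\ref{sec:tape}, we transfer the results to the advice tape model
used in~\cite{BFKM17,BFL22}, where $n$ is unknown. The proofs are
self-contained.

\section{The Quota Algorithm}

Several of our teams are built from the template in Algorithm~\ref{alg:quota}.
It takes all small items and a limited number of borderline items. This idea is
from the final section of~\cite{BFL22}. We combine it with harmonic size
classes, as used in bin packing~\cite{LL85}.

\begin{algorithm}
\begin{algorithmic}[1]
\For{each input item $x$}
  \If{$x\leq\alpha$ \textbf{and} $x$ fits}
    \State Accept $x$
  \ElsIf{$\alpha<x\leq\beta$ \textbf{and} $q>0$ \textbf{and} $x$ fits}
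    \State Accept $x$ and decrease $q$ by one
  \Else
    \State Reject $x$
  \EndIf
\EndFor
\end{algorithmic}
\caption{Algorithm $\QUOTA(\alpha,\beta,q)$.}
\label{alg:quota}
\end{algorithm}

\begin{lemma}
\label{lem:quota}
Let $0<\alpha\leq\beta$, and let $t$ be the number of items in $S$ that are
larger than $\alpha$.
\begin{enumerate}
\item If $t=0$, then $\QUOTA(\alpha,\beta,0)$ accepts at least
  $\min\{N,\FLOOR{1/\alpha}\}$ items.
\item If $t\geq1$, at least $q$ of these $t$ items have size at most $\beta$,
  and $q\beta\leq t\alpha$, then $\QUOTA(\alpha,\beta,q)$ has loss $t-q$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, the algorithm either accepts all items of size at most
$\alpha$, including all of $S$, or it runs out of room. The latter cannot
happen before it has $\FLOOR{1/\alpha}$ items.

In the second case, all items of size at most $\alpha$ belong to $S$. There are
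$N-t$ of them, and their total size is less than $1-t\alpha$. Hence, they fit
together with the first $q$ items with sizes in $(\alpha,\beta]$, and the
algorithm accepts $N-t+q$ items.
\end{proof}

For integers $d\geq1$ and $j\geq0$, an item $x$ is in \emph{$d$-class} $j$ if
$jd\leq\frac1x<(j+1)d$. For integers $0\leq i\leq\max\{0,j-1\}$, let
\[
  H(d,j,i)=\QUOTA\left(\frac{1}{(j+1)d},\ \frac1{jd},\ id\right).
\]
For $j=0$, the quota is zero, and we take the second parameter to be~$1$.

\begin{lemma}
\label{lem:harmonic}
If the largest item of $S$ is in $d$-class $j$, then one of the algorithms
$H(d,j,i)$ has loss at most $2d-1$.
\end{lemma}
\begin{proof}
Let $S$ contain $t$ items of this class, so $1\leq t<(j+1)d$. Choose
$i=\max\{0,\FLOOR{t/d}-1\}$, which is at most $\max\{0,j-1\}$. If $i\geq1$,
then
\[
  id\cdot\frac1{jd}=\frac ij\leq\frac{i+1}{j+1}\leq t\cdot\frac{1}{(j+1)d}.
\]
Thus, the second part of Lemma~\ref{lem:quota} applies, as it trivially does
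for $i=0$. The loss is $t-id\leq2d-1$.
\end{proof}

\begin{corollary}
\label{cor:lossone}
For $n\geq4$, there is a team of size $\binom{n-2}{2}$ with loss at most $1$ on
all sequences of length at most~$n$.
\end{corollary}
\begin{proof}
Take $H(1,j,i)$ for $1\leq j\leq n-3$ and $0\leq i<j$. If $S$ has an item
larger than $\frac1{n-2}$, apply Lemma~\ref{lem:harmonic}. Otherwise,
$H(1,n-3,0)$ accepts at least $\min\{N,n-2\}$ items by Lemma~\ref{lem:quota},
which suffices for $N\leq n-1$. If $N=n$, this member accepts the entire
sequence.
\end{proof}

\section{Strict Ratios Above One Half}

In this section, we find the exact size of the smallest team for each strict
ratio $c>\frac12$. A team \emph{for length $n$} is one whose guarantee holds on
all sequences of length at most~$n$.

\subsection{Positive Result}

We start with optimality, for which we need an extension of Pascal's rule. Let
$\binom mj=0$ for $j<0$ and for $j>m$. For integers $p^-\leq p^+$, where we
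allow $p^+=\infty$, define
\[
  B_m(p^-,p^+)=\max_{p^-\leq j\leq p^+}\binom mj .
\]

\begin{lemma}
\label{lem:pascal}
For $m\geq1$ and every integer $j$ with $p^-\leq j\leq p^+$,
\[
  B_{m-1}(p^--1,j-1)+B_{m-1}(j,p^+)\leq B_m(p^-,p^+).
\]
In particular, $B_{m-1}(p^--1,p^+)\leq B_m(p^-,p^+)$.
\end{lemma}
\begin{proof}
The left-hand side equals $\binom{m-1}{i}+\binom{m-1}{i'}$ for some
$p^--1\leq i<i'\leq p^+$. By unimodality, every coefficient with index between
$i$ and $i'$ is at least the smaller of these two. If the second is the
smaller, the sum is therefore at most
$\binom{m-1}{i}+\binom{m-1}{i+1}=\binom m{i+1}$. Otherwise, it is at most
$\binom{m-1}{i'-1}+\binom{m-1}{i'}=\binom m{i'}$. Both $i+1$ and $i'$ lie in
$[p^-,p^+]$. The last claim follows by taking $j=p^-$.
\end{proof}

\begin{theorem}
\label{thm:optimal}
For every $n\geq1$, there is an optimal team for length $n$ of size
$\binom{n-1}{\FLOOR{(n-1)/2}}$.
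\end{theorem}
\begin{proof}
Suppose that $n-1-m$ items have been seen, where $m\geq0$. A set $A$ of these
items is a \emph{candidate} if it fits in the knapsack and no item in $A$ is
larger than a seen item outside~$A$. For a candidate $A$, let $R=1-\SIZE(A)$,
let $\ell$ be the largest size in $A$, and let $u$ be the smallest size seen
outside~$A$. The \emph{range} of $A$ is
\[
  [p^-,p^+]=\big[\FLOOR{R/u},\FLOOR{R/\ell}\big].
\]
If $A$ is empty, we set $\ell=0$ and $p^+=\infty$. If $A$ contains all seen
items, we set $u=\infty$ and $p^-=0$. Intuitively, the range bounds the number
of further items with sizes in $[\ell,u]$ that it takes to fill the knapsack.
The \emph{demand} of $A$ is $B_m(p^-,p^+)$.

The team maintains the invariant that, for every candidate $A$, the number of
members that have accepted exactly $A$ is at least the demand of~$A$.
Initially, the only candidate is the empty set, and its demand,
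$B_{n-1}(0,\infty)$, is the size of the team.

Suppose that $m\geq1$ and an item $x$ arrives. Every new candidate is $A$ or
$A\cup\{x\}$ for a unique old candidate $A$. Fix $A$, and let $j=\FLOOR{R/x}$.
\begin{itemize}
\item If $A$ is still a candidate, then $x\geq\ell$. The value $u$ is replaced
  by $\min\{u,x\}$, so the new range is $[\max\{p^-,j\},p^+]$.
\item If $A\cup\{x\}$ is a candidate, then $x\leq u$. The values $R$ and $\ell$
  are replaced by $R-x$ and $\max\{\ell,x\}$, so the new range is contained in
  $[p^--1,\min\{p^+,j-1\}]$.
\end{itemize}
If both sets are candidates, then $\ell\leq x\leq u$, so $p^-\leq j\leq p^+$.
By Lemma~\ref{lem:pascal}, the two new demands add up to at most the old one.
If only one is a candidate, the last claim of the lemma gives the same
conclusion. Thus, the members holding $A$ can be divided into those that accept
$x$ and those that reject it so that the invariant is preserved. Members that
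are not needed reject~$x$.

After any sequence $\tau$ of at most $n-1$ items, $S(\tau)$ is a candidate with
$R<u$. Its range contains $0$, so its demand is at least $1$, and some member
holds it.

If an $n$th item, $x$, arrives after $\tau$, every member accepts it if it
fits. There is something to prove only if $\OPT(\tau x)>\OPT(\tau)$. In that
case, an optimal solution for $\tau x$ consists of $x$ and exactly $\OPT(\tau)$
items of $\tau$. These have total size at least $\SIZE(S(\tau))$, so the member
holding $S(\tau)$ has room for $x$ and is optimal.
\end{proof}

Call a team \emph{$k$-exact} if it always accepts at least $\min\{N,k\}$ items.
We construct such teams by \emph{branching} on the first item, $x$,
of~$\sigma$. Let $\sigma_0$ be the rest of the sequence. Let $\sigma_1$ be
obtained from $\sigma_0$ by deleting the items larger than $1-x$ and dividing
the remaining sizes by $1-x$. Then
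\[
  \OPT(\sigma)=\max\{\OPT(\sigma_0),\,1+\OPT(\sigma_1)\}.
\]
Given two teams for length $n-1$, let the members of the first reject $x$ and
run on $\sigma_0$, and let the members of the second accept $x$ and run
on~$\sigma_1$. If the first team is $k$-exact and the second is $(k-1)$-exact,
the combined team is $k$-exact. If both have loss at most $1$, so does the
combined team.

\begin{lemma}
\label{lem:kexact}
For $1\leq k\leq\CEIL{n/2}$, there is a $k$-exact team for length $n$ of size
$\binom{n-1}{k-1}$.
\end{lemma}
\begin{proof}
Use \GREEDY for $k=1$ and Theorem~\ref{thm:optimal} for $k=\CEIL{n/2}$. In the
remaining cases, $k\leq\CEIL{(n-1)/2}$, and branching and induction on $n$ give
a team of size $\binom{n-2}{k-1}+\binom{n-2}{k-2}=\binom{n-1}{k-1}$.
\end{proof}

A strict ratio of $\frac{k}{k+1}$ also requires a large profit when $N>k$. The
next two lemmas show that this can be had without adding any members.

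\begin{lemma}
\label{lem:kthree}
For $3\leq k\leq\CEIL{n/2}$, there is a team for length $n$ of size
$\binom{n-1}{k-1}$ that is $k$-exact and has loss at most~$1$.
\end{lemma}
\begin{proof}
We use induction on $n$. Theorem~\ref{thm:optimal} covers $k=\CEIL{n/2}$, and
branching covers $4\leq k<\CEIL{n/2}$. This leaves $k=3$ and $n\geq7$. Divide
the $\binom{n-1}{2}$ members into a large group of size $\binom{n-2}{2}$ and a
small group of size $n-2$. The small group accepts the first item,~$x$.

\paragraph*{Case~1: $x\leq\frac13$}
The large group runs the team of Corollary~\ref{cor:lossone} on $\sigma$, so
the loss is at most~$1$. The small group runs the $2$-exact team of
Lemma~\ref{lem:kexact} on~$\sigma_1$. Let $h=\min\{N,3\}$. Either $x$ is one of
the $h$ smallest items, or the $h-1$ smallest items have size at most $\frac13$
and fit together with~$x$. In both cases, $\OPT(\sigma_1)\geq h-1$, so the
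small group accepts at least $h$ items.

\paragraph*{Case~2: $x>\frac13$}
The large group rejects $x$ and runs the team for length $n-1$ and $k=3$
on~$\sigma_0$. This suffices if $x\notin S$, so assume that $x\in S$.

Call an item of $\sigma_0$ \emph{light} if its size is at most $\frac{1-x}2$.
Number the members of the small group $2,\ldots,n-1$. Member $i$ behaves as
\GREEDY from position $i$ of $\sigma$ onwards. In positions $2,\ldots,i-1$, it
rejects everything, except that member $n-1$ accepts the light items that fit.

We first bound the loss. Light items are smaller than $x$, so they all belong
to $S$ and fit together with~$x$. Apart from $x$ and the light items, $S$ has
room for at most one item. Member $n-1$ accepts all light items before position
$n-1$. In positions $n-1$ and $n$, it accepts at least as many items as there
are light ones, since a light item there can only be blocked by an accepted
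non-light item in position $n-1$. Hence, its loss is at most~$1$.

Next, we verify $3$-exactness. If $N\leq2$, member $2$ is optimal. If
$N\geq3$, choose positions $2\leq i<i'$ whose items fit together with $x$,
with $i$ as small as possible. If $i\leq n-2$, member $i$ accepts at least
three items. If $i=n-1$, one of the last two items is light. Any two light
items fit together with $x$, so by the choice of $i$, there is no light item
before position $n-1$. Thus, member $n-1$ accepts $x$ and the last two items.
\end{proof}

\begin{lemma}
\label{lem:ktwo}
For $n\geq2$, there is a strictly $\frac23$-competitive team for length $n$ of
size $n-1$.
\end{lemma}
\begin{proof}
We use induction on $n$, with Theorem~\ref{thm:optimal} covering $n=2$. For
$n\geq3$, one member is \GREEDY. The roles of the other $n-2$ members depend on
the first item,~$x$.

\paragraph*{Case~1: $x>\frac12$}
The other members reject $x$ and run the team for length $n-1$, which suffices
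if $x\notin S$. If $x\in S$, then $S$ consists of $x$ and all items of size at
most $\frac12$, and \GREEDY accepts exactly these.

\paragraph*{Case~2: $x\leq\frac12$}
If $N\geq2$, some other item fits together with $x$, since either $x\in S$ or
all items of $S$ have size at most~$x$. Thus, \GREEDY accepts at least
$\min\{N,2\}$ items, which suffices for $N\leq3$. It is also optimal for $N=n$.
Assume from now on that $4\leq N\leq n-1$.

For each $1\leq r\leq\FLOOR{\frac{n-2}3}$, let $\alpha_r=\frac1{2r+2}$ and use
the three members
\[
  \QUOTA(\alpha_r,\beta,q),\qquad q\in\{0,r,r+1\},
\]
where $\beta=\frac1{2r}$, except that $\beta=\frac38$ when $r=1$ and $q=2$.
This takes at most $n-2$ members.

Let $r^*=\FLOOR{\frac{N-1}3}$. If no item of $S$ is larger than $\alpha_{r^*}$,
then by Lemma~\ref{lem:quota}, some member accepts at least
$\min\{N,2r^*+2\}\geq\frac23N$ items. Otherwise, let $r\leq r^*$ be the
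smallest positive integer such that $S$ has an item larger than $\alpha_r$, and
let $t$ be the number of such items in~$S$. Then $1\leq t\leq2r+1$. Choose
\[
  q=\begin{cases}0,&\text{if }t\leq r,\\ r,&\text{if }r<t\leq2r,\\
  r+1,&\text{if }t=2r+1.\end{cases}
\]
We check the conditions of the second part of Lemma~\ref{lem:quota}, which are
trivial for $q=0$. For $q=r$, we have $q\beta=\frac12\leq t\alpha_r$. For
$q=r+1$ and $r\geq2$, the inequality $q\beta\leq t\alpha_r$ reads
$(r+1)^2\leq r(2r+1)$, which holds. For $q=2$ and $r=1$, both sides
equal~$\frac34$.

If $r\geq2$, all $t$ items have size at most $\alpha_{r-1}=\beta$. If $r=1$ and
$t=2$, one of the two has size at most $\frac12$. If $r=1$ and $t=3$, the
smallest of the three exceeds $\frac14$, so the two smallest are
below~$\frac38$. Hence, the lemma applies, and the loss is
$t-q\leq r\leq\frac N3$.
\end{proof}

\subsection{Negative Result}
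\label{sec:strictneg}

Algorithm~\ref{alg:separation} turns a bit string into a sequence by binary
search, as in~\cite{BKLL16}. It then adds one item that leaves no slack in the
knapsack.

\begin{algorithm}
\begin{algorithmic}[1]
\State $\ell\gets\frac1k$; \ $u\gets\frac1{k-1}$
\For{$i=1,\ldots,|v|$}
  \State Give an item of size $x_i=\frac{\ell+u}2$
  \State \textbf{if} $v_i=1$ \textbf{then} $\ell\gets x_i$
    \textbf{else} $u\gets x_i$
\EndFor
\State Give an item of size $1-\sum_{i\colon v_i=1}x_i$
\end{algorithmic}
\caption{Adversarial sequence for an integer $k\geq2$ and a bit string $v$ with
  exactly $k-1$ ones.}
\label{alg:separation}
\end{algorithm}

\begin{lemma}
\label{lem:separation}
Every sequence given by Algorithm~\ref{alg:separation} has $\OPT=k$ and
$a=\frac1k$. If two strings with $k-1$ ones differ in some common position, no
deterministic online algorithm is optimal on both of their sequences.
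\end{lemma}
\begin{proof}
All $x_i$ lie strictly between $\frac1k$ and $\frac1{k-1}$, so the last item
has a size in $(0,\frac1k)$. At the end, the items with $v_i=1$ have size at
most $\ell$, those with $v_i=0$ have size at least $u$, and $\ell<u$. Thus, the
last item and the items with $v_i=1$ are strictly smaller than all others.
Their total size is exactly $1$, so they form the unique optimal solution.

If two strings first differ in position $i$, their sequences share the first
$i$ items. The $i$th item must be accepted in one sequence and rejected in the
other.
\end{proof}

\begin{corollary}
\label{cor:binomial}
For all $n$, $c$, and $b$, we have $\Mavg(n,c,b)\geq\binom{n-1}{K-1}$.
\end{corollary}
\begin{proof}
This is trivial for $K=1$. Otherwise, $\lambda(K)<1$, so a sequence with
$\OPT=K$ is served only by a member that is optimal on it. Apply
Lemma~\ref{lem:separation} with $k=K$ to all strings of length $n-1$ with $K-1$
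ones.
\end{proof}

The positive and negative results match.

\begin{theorem}
\label{thm:exact}
For all $n\geq1$ and $\frac12<c\leq1$,
\[
  M(n,c,0)=\Mavg(n,c,0)=\binom{n-1}{K-1},
\]
where $K=\CEIL{n/2}$ if $c=1$, and
$K=\min\{\lceil\frac c{1-c}\rceil,\CEIL{n/2}\}$ otherwise.
\end{theorem}
\begin{proof}
For $c<1$, the largest integer $k$ with $\eps k<1$ is
$\lceil\frac1\eps\rceil-1=\lceil\frac c{1-c}\rceil$, which gives the formula
for~$K$. The lower bound is Corollary~\ref{cor:binomial}. If $K=\CEIL{n/2}$,
the upper bound is Theorem~\ref{thm:optimal}. Otherwise, $K\geq2$ and
$c\leq\frac K{K+1}$. For $K=2$, use Lemma~\ref{lem:ktwo}. For $K\geq3$, the
team of Lemma~\ref{lem:kthree} is optimal when $N\leq K$, and it accepts at
least $N-1\geq cN$ items when $N>K$.
\end{proof}

\section{Arbitrary Ratios and Additive Terms}

We now allow any $c$ and $b$, and we aim for team sizes that are optimal up to
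a constant factor. All hidden constants in this section are absolute. We treat
small and large ratios separately.

\subsection{Small Ratios}

\subsubsection{Positive Result}

When $c$ is small, one member can cover a wide interval of values of $N$. We
use a threshold that decreases with the number of accepted items, in the spirit
of the adaptive thresholds of~\cite{BFL22}.

\begin{lemma}
\label{lem:smallpos}
If $c\leq\frac18$, then $M(n,c,b)\leq2+8c\log(1+2c\nu)$.
\end{lemma}
\begin{proof}
Let $\rho=2^{\FLOOR{1/(4c)}}$. For an integer $h\geq1$, consider the following
algorithm. While it holds $i<\rho h$ items, it accepts an item if its size is
at most $2c/\max\{h,i\}$. After $\rho h$ items, it stops. The accepted items
fit, since their total size is at most
\[
  2c\sum_{i=0}^{\rho h-1}\frac1{\max\{h,i\}}\leq2c\,(2+\ln\rho)
  \leq4c+\frac12\leq1.
\]
Suppose that $h\leq cN\leq\rho h$. If the algorithm ended with fewer than $cN$
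items, its threshold would never have been below $\frac2N$. It would then have
accepted all items of size at most $\frac2N$, and $S$ contains more than
$\frac N2\geq cN$ of those. Hence, it accepts at least $cN$ items.

The team consists of \GREEDY, which suffices when $cN\leq1+b$, and the
algorithms above for all $h=\FLOOR{1+b}\rho^g\leq cn$, where $g=0,1,\ldots$.
The bound on its size follows from $\FLOOR{1+b}\geq\frac{1+b}2$ and
$\log\rho\geq\frac1{8c}$.
\end{proof}

\subsubsection{Negative Result}

The matching bound follows from the standard argument with blocks of
increasingly attractive items; see, e.g.,~\cite{ZCL08}.

\begin{lemma}
\label{lem:smallneg}
For all $n$, $c$, and $b$, we have
$M(n,c,b)\geq\frac c4\left(\log(c\nu)-3\right)$.
\end{lemma}
\begin{proof}
Let $\tau_i$ consist of $2^g$ items of size $2^{-g}$ for $g=0,\ldots,i$, in
this order. Its length is less than $2^{i+1}$, and $\OPT(\tau_i)=2^i$. Let $I$
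be the set of integers $i$ with $\frac{2(1+b)}c\leq2^i\leq\frac n2$, so
$|I|\geq\log(c\nu)-3$. A member serving $\tau_i$, $i\in I$, accepts at least
$c\,2^{i-1}$ of its items.

Each of the sequences is a prefix of the next, and an item of size $2^{-g}$
occurs in $\tau_i$ only if $i\geq g$. Thus, an accepted item contributes at
most twice its size to $\sum_{i\in I}2^{-i}\ALG(\tau_i)$, and this sum is at
most~$2$. It follows that each member serves at most $\frac4c$ of the
sequences.
\end{proof}

\subsection{Large Ratios}

Define
\[
  w(z)=\left(\frac{z}{1+\lambda(z)}\right)^2
  \qquad\text{and}\qquad
  \Psi=\frac1{\eps^2}\ln\left(1+(\eps\nu)^2\right),
\]
with $\Psi=\nu^2$ for $\eps=0$. We will see that, once a loss is permitted, the
sequences with $N$ close to $z$ call for about $w(z)$ members. The function $w$
is increasing, $w(2z)\leq4w(z)$, and $w(n)=\Theta(\min\{\nu,1/\eps\}^2)$.

\begin{lemma}
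\label{lem:sums}
Let $W_2$ be the sum of $w(P)$ over the powers of two $1\leq P\leq n$, and let
$W_4$ be the sum over the powers of four $1\leq P\leq\frac n2$. Then $1+W_2$
and $1+W_4$ are both $\Theta(1+\Psi)$.
\end{lemma}
\begin{proof}
The value $w(z)$ is within a factor of $2$ of $z^2/((1+b)^2+\eps^2z^2)$, and
\[
  \int_0^n\frac{z}{(1+b)^2+\eps^2z^2}\,dz=\frac\Psi2 .
\]
Hence, $\int_0^n\frac{w(z)}z\,dz=\Theta(\Psi)$. The interval $[0,1]$
contributes at most $\frac12$ to this integral, and $w$ varies by a factor of
at most $4$ on each interval $[P/2,P]$. This proves the claim for~$W_2$. For
each power of two $2\leq P\leq n$, one of $P/2$ and $P/4$ is a power of four in
$[1,\frac n2]$. Therefore, $W_4\leq W_2\leq1+20W_4$.
\end{proof}

\subsubsection{Positive Result}

\begin{lemma}
\label{lem:largepos}
For all $n$, $c$, and $b$,
\[
  M(n,c,b)\leq\binom{n-1}{K-1}+O(1+\Psi)
  \quad\text{and}\quad
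  \Mavg(n,c,b)\leq\binom{n-1}{K-1}+O(1+w(n)).
\]
\end{lemma}
\begin{proof}
If $K=\CEIL{n/2}$, use Theorem~\ref{thm:optimal}. Otherwise, $\lambda(N)<1$
implies $N\leq K$, so the $K$-exact team of Lemma~\ref{lem:kexact} serves all
sequences with $\lambda(N)<1$. Sequences with $N\leq b$ are served by any
member. If $\SIZE(S)\leq\frac12$, all items outside $S$ are larger than
$\frac12$, and the additional member $\QUOTA(\frac12,\frac12,0)$ is optimal.

It remains to handle sequences with $\lambda(N)\geq1$, $N>b$, and
$\SIZE(S)>\frac12$. Let $P$ be the power of two with $P\leq N<2P$, and let
$d=\max\{1,\FLOOR{\lambda(P)/2}\}$. Then
\[
  2d-1\leq\lambda(N)\qquad\text{and}\qquad d\geq\frac{1+\lambda(P)}5 .
\]
The largest item of $S$ exceeds $\frac1{2N}>\frac1{4P}$, so its $d$-class, $j$,
satisfies $j<\frac{4P}d\leq20\sqrt{w(P)}$. By Lemma~\ref{lem:harmonic}, the
sequence is served by one of at most $(1+20\sqrt{w(P)})^2$ algorithms
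$H(d,j,i)$, and this set of algorithms depends on the sequence only
through~$P$. Since $b<2P$, we have $1+\lambda(P)\leq4P$, so $w(P)\geq\frac1{16}$
and the set has size $O(w(P))$.

Adding these sets for all powers of two $\frac b2<P\leq n$ gives the first
bound, by Lemma~\ref{lem:sums}. If $a$ is known, then
$\frac1{2a}<N\leq\frac1a$, which leaves at most two values of $P$. This gives
the second bound.
\end{proof}

\subsubsection{Negative Result}

The algorithms above are told three things: the order of magnitude of $N$, the
borderline size, and the number of borderline items to accept. We now show that
all three are needed, at the same time and to the same precision.

For a power of four $N$, let $\Lambda_N=\FLOOR{\lambda(N)}+1$. Call $N$ a
\emph{scale} if $1000\Lambda_N\leq N\leq\frac n2$. For a scale $N$, let
$L_N\geq0$ be the largest integer with $1000\Lambda_N2^{L_N}\leq N$. Then
\begin{equation}
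\label{eq:count}
  4^{L_N}>\left(\frac N{2000\Lambda_N}\right)^2\geq\frac{w(N)}{2000^2}.
\end{equation}
When the scale is understood, we drop the subscripts, and we call
$\WT(x)=Nx$ the \emph{weight} of the item~$x$. For $1\leq h\leq L$, define
\[
  g_h=\frac{2^{h-L}}{h(h+1)},\qquad D_0=0,\qquad D_h=2D_{h-1}+g_h .
\]
Note that $1/g_h$ is an integer and that $D_L=\sum_{h=1}^L\frac1{h(h+1)}<1$.

In Algorithm~\ref{alg:gaps}, the borderline weight, $s$, is found by a binary
search. Round $h$ splits an interval of length $D_h$ into two intervals of
length $D_{h-1}$, separated by a gap of length~$g_h$. The items of the round
lie in the middle of the gap. Their number is inversely proportional to $g_h$,
so a wrong decision on a whole round is costly even when the gap is narrow.

\begin{algorithm}
\begin{algorithmic}[1]
\For{each scale $N'\leq N$, in increasing order}\Comment{Phase 0}
  \State Give $N'/2$ items of size $1/N'$
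\EndFor
\State $s\gets2$
\For{$h=L,L-1,\ldots,1$}\Comment{Phase 1}
  \State Give $13\Lambda/g_h$ items of weight $s+D_{h-1}+g_h/2$
  \State \textbf{if} $v_h=1$ \textbf{then} $s\gets s+D_{h-1}+g_h$
\EndFor
\State Give $5\Lambda2^L$ items of weight $s$\Comment{Phase 2}
\State $Q\gets$ the items so far of weight less than $s$, and the first
  $5\Lambda t$ items of Phase 2
\State Give $N-|Q|$ items of weight $\frac{N-\WT(Q)}{N-|Q|}$\Comment{Phase 3}
\end{algorithmic}
\caption{Adversarial sequence $\sigma(N,v,t)$ for a scale $N$, a string
  $v\in\{0,1\}^{L}$, and an integer $0\leq t<2^{L}$.}
\label{alg:gaps}
\end{algorithm}

From now on, $s$ denotes the final value of that variable.

\begin{lemma}
\label{lem:valid}
The sequence $\sigma(N,v,t)$ is well defined, has length at most $n$, and has
$\OPT=N$ and $a=\frac1N$. Moreover, the following hold.
\begin{enumerate}
\item We have $2\leq s\leq3$. The items of round $h$ of Phase~1 have weight at
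  most $s-g_h/2$ if $v_h=1$, and at least $s+g_h/2$ if $v_h=0$.
\item The items of Phase~3 have weight at most $1$, and $S$ consists of these
  items and~$Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rounds $h-1,\ldots,1$ together increase the variable $s$ by at most
$\sum_{i=1}^{h-1}(D_{i-1}+g_i)=D_{h-1}$. This and $D_L<1$ give the first claim,
and they show that all weights in Phases~1 and~2 lie in $[2,3]$. Since
$\sum_{h\geq1}h(h+1)2^{-h}=8$, the number of items in these two phases is at
most
\[
  (13\cdot8+5)\Lambda2^L\leq0.109N .
\]
The last block of Phase~0 consists of items of weight $1$, and the items of the
earlier blocks have weight at least $4>s$. Thus,
\[
  |Q|\leq\WT(Q)\leq\frac N2+3\cdot0.109N<N,
\]
so Phase~3 is nonempty and its items have a weight in $(0,1]$. Together with
$Q$, they are $N$ items of total size exactly~$1$. They all have weight at most
$s$, and all other items have weight at least $s$, so they form~$S$. Finally,
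the length of the sequence is at most $\frac23N+0.109N+\frac12N<2N\leq n$.
\end{proof}

\begin{lemma}
\label{lem:fooling}
No deterministic online algorithm serves two of the sequences $\sigma(N,v,t)$.
\end{lemma}
\begin{proof}
Suppose that an algorithm serves $\sigma(N,v,t)$ and accepts the set~$A$. Call
an item $x$ in the symmetric difference of $A$ and $S$ a \emph{mistake}, and
let its \emph{penalty} be $|\WT(x)-s|$. Since $\WT(A)\leq N=\WT(S)$, the total
penalty is
\begin{equation}
\label{eq:penalty}
  \sum_{x\in S\setminus A}(s-\WT(x))+\sum_{x\in A\setminus S}(\WT(x)-s)
  =s(N-|A|)-(\WT(S)-\WT(A))\leq3\Lambda_N .
\end{equation}
Assume that the algorithm also serves $\sigma(N',v',t')$, where
$(N',v',t')\neq(N,v,t)$. By symmetry, it suffices to consider three cases.

\paragraph*{Case~1: $N'<N$}
The sequences agree up to and including the block of items of size $1/N'$. In
$\sigma(N',v',t')$, rejecting an item of this block has penalty at least~$1$.
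By~\eqref{eq:penalty}, the algorithm accepts at least
$N'/2-3\Lambda_{N'}\geq N'/3$ of these items. In $\sigma(N,v,t)$, each of them
is a mistake with penalty at least $\frac N{N'}-3\geq\frac N{4N'}$, since
$N\geq4N'$. The total penalty is at least $N/12>3\Lambda_N$,
contradicting~\eqref{eq:penalty}.

\paragraph*{Case~2: $N'=N$ and $v'\neq v$}
Let $h$ be the largest index where the strings differ. The sequences agree up
to and including round $h$ of Phase~1. By Lemma~\ref{lem:valid}, each item of
that round belongs to $S$ in exactly one of the two sequences. Whatever the
algorithm does with it, it is therefore a mistake in one of them, with penalty
at least $g_h/2$. The two total penalties add up to at least
$\frac{13\Lambda}{g_h}\cdot\frac{g_h}2>6\Lambda$, again
contradicting~\eqref{eq:penalty}.

\paragraph*{Case~3: $N'=N$, $v'=v$, and $t'>t$}
The sequences agree up to the end of Phase~2. Let $y$ be the number of items
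accepted by then, and let $Q$ and $Q'$ be the sets formed by the adversary, so
$|Q'|\geq|Q|+5\Lambda$. In $\sigma(N,v,t)$, rejecting an item of Phase~3 has
penalty at least $1$, so at least $N-|Q|-3\Lambda$ of these items are accepted.
At most $N$ items fit, so $y\leq|Q|+3\Lambda$. The profit on $\sigma(N,v,t')$
is then at most $y+N-|Q'|\leq N-2\Lambda$, and that sequence is not served.
\end{proof}

\begin{corollary}
\label{cor:largeneg}
For all $n$, $c$, and $b$, we have $\Mavg(n,c,b)=\Omega(1+w(n))$. If
$\eps\leq\frac1{2000}$, then also $M(n,c,b)=\Omega(1+\Psi)$.
\end{corollary}
\begin{proof}
Each scale $N$ has $4^{L_N}$ sequences, all with the same value of~$a$. By
Lemma~\ref{lem:fooling} and~\eqref{eq:count}, $\Mavg\geq w(N)/2000^2$ for every
scale $N$, and $M$ is at least the sum of these numbers over all scales.

For the first claim, we may assume that $n\geq2$. Let $N$ be the largest power
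of four not exceeding $\frac n2$, so $w(N)\geq w(n)/64$. If $N$ is a scale, we
are done. If not, then $N<1000(1+\lambda(N))$, so $w(n)=O(1)$, and the claim
follows from $\Mavg\geq1$.

For the second claim, a power of four $N\leq\frac n2$ that is not a scale
satisfies $N<1000(1+b)+\frac N2$, so $N<2000(1+b)$. Since
$w(N)\leq(\frac N{1+b})^2$, these powers contribute $O(1)$ to $W_4$ in total.
Hence, $M=\Omega(1+W_4)$, and Lemma~\ref{lem:sums} applies.
\end{proof}

We can now combine the results for small and large ratios.

\begin{theorem}
\label{thm:general}
Let $n\geq1$, $0<c\leq1$, and $b\geq0$, and write $\eps=1-c$ and
$\nu=\frac n{1+b}$. Then, with absolute hidden constants,
\begin{align*}
  M(n,c,b)&=\Theta\left(\binom{n-1}{K-1}
     +\frac{c}{\eps^2}\ln\left(1+(c\eps\nu)^2\right)\right),\\
  \Mavg(n,c,b)&=\Theta\left(\binom{n-1}{K-1}
     +\min\left\{\nu,\frac1\eps\right\}^2\right).
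\end{align*}
For $\eps=0$, the second term in each line is read as $\nu^2$.
\end{theorem}
\begin{proof}
The binomial coefficient is at least $1$, and by Corollary~\ref{cor:binomial},
it is a lower bound on both quantities. The formula for $\Mavg$ now follows
from Lemma~\ref{lem:largepos} and Corollary~\ref{cor:largeneg}.

Let $\Phi$ be the second term in the formula for~$M$. We use that
$\theta\ln(1+z)\leq\ln(1+\theta z)\leq\ln(1+z)$ for $0\leq\theta\leq1$ and
$z\geq0$, and that $\ln(1+z^2)$ and $2\ln(1+z)$ differ by at most $\ln2$. These
facts give
\[
  \Phi=\Theta(\Psi)\ \text{ if }c\geq\tfrac18,
  \qquad
  1+\Phi=\Theta\big(1+c\ln(1+c\nu)\big)\ \text{ if }\eps\geq\tfrac1{2000}.
\]
Thus, the upper bound follows from Lemma~\ref{lem:largepos} for $c\geq\frac18$
and from Lemma~\ref{lem:smallpos} for $c<\frac18$. The lower bound follows from
Corollary~\ref{cor:largeneg} for $\eps\leq\frac1{2000}$, and from
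Lemma~\ref{lem:smallneg} and $M\geq1$ for $\eps>\frac1{2000}$.
\end{proof}

\section{Unknown Length}
\label{sec:tape}

In the advice tape model, the algorithm is not given $n$. It reads bits from an
infinite tape prepared by an oracle, and we count the largest number of bits
read on a sequence of length at most~$n$. This changes only lower-order terms.

\begin{corollary}
For fixed $0<c\leq1$ and $b\geq0$, the advice complexity of the guarantee
$\ALG\geq c\cdot\OPT-b$ in the tape model is $(1+o(1))\log M(n,c,b)$.
\end{corollary}
\begin{proof}
An algorithm that reads at most $B$ bits on sequences of length at most $n$
gives a team of size $2^B$, which proves the lower bound. For the upper bound,
the oracle writes a self-delimiting description of some $n'\geq n$, followed by
the name of a member of a smallest team for length~$n'$. By
Theorem~\ref{thm:general}, there are three possibilities.

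If $c=1$ and $b<1$, then $\log M=\Theta(n)$, and we describe $n'=n$ with
$O(\log n)$ bits. If $M$ grows as a fixed positive power of $n$, we round $n$
up to a power of two, described with $O(\log\log n)$ bits. Otherwise,
$M=\Theta(\log n)$, and we round $n$ up to a number of the form $2^{2^i}$,
described with $O(\log\log\log n)$ bits. In each case, the rounding increases
$M$ by at most a constant factor.
\end{proof}

For optimality, the saving of $\frac12\log n$ bits in Theorem~\ref{thm:exact}
does depend on knowing~$n$. Without this knowledge, the trivial algorithm
reading one bit per item is essentially the best one.

\begin{theorem}
In the tape model, every optimal algorithm reads at least $n-1$ bits on some
sequence of length $n$, for infinitely many~$n$.
\end{theorem}
\begin{proof}
Fix $k\geq2$, and let $V$ be the set of bit strings that have exactly $k-1$
ones and end in a one. No string in $V$ is a prefix of another, and
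$\sum_{v\in V}2^{-|v|}=1$, since a fair coin shows $k-1$ heads eventually with
probability~$1$. Consider the advice read on the corresponding sequences of
Algorithm~\ref{alg:separation}. If the advice for one of them were a prefix of
the advice for another, a single tape would make the algorithm optimal on both,
contradicting Lemma~\ref{lem:separation}. By Kraft's inequality, the advice for
some $v\in V$ therefore has length at least $|v|$. Its sequence has length
$|v|+1\geq k$, and $k$ was arbitrary.
\end{proof}

Finally, the sizes in Algorithm~\ref{alg:separation} take $\Theta(n)$ bits to
write down, and such precision is necessary for a linear lower bound. If all
sizes are multiples of $1/U$ for a known integer $U$, then one of the
algorithms $\QUOTA(\frac{j-1}U,\frac jU,q)$ with $1\leq j\leq U$ and
$1\leq q\leq n$ accepts exactly $S$, so $O(\log U+\log n)$ bits suffice for
optimality.

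\end{document}
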